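# THE SMALLEST PSEUDO-CUBES WITHOUT AN EVEN CERTIFICATE: FORTY-THREE POINTS ON THREE LABELS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Parity dimension can be smaller than DS dimension because some pseudo-cubes carry no even certificate. We call these *witnesses*. A recent paper shows that witnesses first occur on three coordinates, and finds by computer that the smallest there has 24 points. Products of that example give witnesses with $3\cdot 2^d$ points on $d$ coordinates. We determine the true minimum in every dimension, over an arbitrary label set. For $d\ge4$ it is $43\cdot 2^{d-4}$, and the extremal witness is unique: it is the product of a binary cube with an explicit 43-point subset of the $3\times3\times3\times3$ grid. In particular three labels suffice to separate the two dimensions, and on three labels the separation begins at dimension four. We also list the grids that contain a witness, prove the value 24 without a computer, and show that over a field of characteristic other than two the corresponding minimum is $2^{d+1}$. Finally we prove a structure theorem for pseudo-cubes with $O(2^d)$ points. It implies that, for each $g$, the least size at which the two dimensions differ by at least $g$ is exactly $c_g2^d$ for all large $d$, with $c_g$ exponential in $g$.

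## 1. INTRODUCTION

**Pseudo-cubes and witnesses.** Let $D$ be a set of $d$ coordinates and $\mathcal Y$ a set of labels. A *line* in $\mathcal Y^D$ is obtained by fixing all coordinates but one. The *fibres* of a finite $V\subseteq\mathcal Y^D$ are its nonempty intersections with lines. A nonempty finite $V$ is a *pseudo-cube* if every fibre has at least two points. An *even certificate* for $V$ is a nonzero function $V\to\mathbb F_2$ that sums to zero on every fibre.

For a function class $\mathcal H$, the DS dimension is the largest $|D|$ such that the trace $\mathcal H|_D$ contains a pseudo-cube [2]. Its finiteness is equivalent to multiclass PAC learnability [1]. Li's parity dimension [6] is the largest $|D|$ such that a finite subset of $\mathcal H|_D$ carries an even certificate. Li shows that $\mathrm{ParDim}\le\mathrm{DSdim}$, with equality on two labels, and uses the smaller invariant to bound the sample complexity of autoregressive learning. Any difference between the two comes from a *witness*, by which we mean a pseudo-cube with no even certificate.

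**What is left open.** In [4] it is proved that a witness needs at least three coordinates, and a 24-point witness $S$ is exhibited in the $3\times3\times4$ grid. Computer searches reported there find none with fewer points on three coordinates, and none in the $3\times3\times3$ grid [4, Remark 5.3]. These searches say nothing about higher dimensions. A pseudo-cube on $d$ coordinates has at least $2^d$ points, and $S\times\{0,1\}^{d-3}$ is a witness with $3\cdot2^d$. How much larger than a binary cube must a pseudo-cube be before it can lose all its even certificates? Can further coordinates make up for having fewer points, or fewer labels?

**Results.** They can, and one further coordinate gives all of the saving. Put

$$W=\{v\in\{0,+,-\}^4:\ v\text{ has exactly one zero, or has no zero and }0,\ 2\text{ or }3\text{ minus signs}\}.\tag{1}$$

This set has $32+1+6+4=43$ points. Call two sets *equivalent* if they differ by a bijection of the coordinates and a renaming of the labels at each coordinate.

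**Theorem 1.1** (Theorems 4.2 and 5.3)**.** *Over any label set, a witness on $d$ coordinates has at least $43\cdot2^{d-4}$ points. For every $d\ge4$ the set $W\times\{0,1\}^{d-4}$ is a witness of this size, and up to equivalence it is the only one.*

So a class of DS dimension $d$ with fewer than $43\cdot 2^{d-4}$ members has parity dimension $d$. For $d=3$ we prove that the minimum is 24 (Theorem 6.1). The question about labels also has a complete answer.

**Theorem 1.2** (Corollary 5.4)**.** *A grid with sides $k_1\ge\dots\ge k_d\ge2$ contains a witness if and only if $k_4\ge3$, or $k_1\ge4$ and $k_3\ge3$. On three labels the two dimensions agree whenever $\mathrm{DSdim}\le3$, and they can differ when $\mathrm{DSdim}=4$.*

In Theorem 1.1 the ratio of the minimum to $2^d$ stops decreasing at a finite dimension. This is an instance of a general fact.

**Theorem 1.3** (Corollary 7.2 and Theorem 7.3)**.** *The numbers $|V|/2^d$, taken over all pseudo-cubes $V$ in all dimensions $d$, form a well-ordered set. For each $g\ge1$ there is a constant $c_g$, with*

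$$\tfrac{43}{16}\left(\tfrac32\right)^{g-1}\le c_g\le\left(\tfrac{43}{16}\right)^{g},$$

*such that for all large $d$ the smallest pseudo-cube on $d$ coordinates with parity dimension at most $d-g$ has exactly $c_g2^d$ points.*

The lower bound comes from cutting a witness into slices along one coordinate. The spaces of even subsets of the slices must be linearly independent, while the slices must cover their union twice. The first condition makes the union large and the second makes it small. Up to the size $43\cdot2^{d-4}$, the two are compatible only if every non-binary coordinate has three labels and a binary cube among its slices. What remains is a question about independent sets in the hypercube graph.

**Organisation.** §2 sets up slices, and §3 proves five lemmas on pseudo-cubes close in size to a binary cube. §4 constructs $W$ and §5 proves that it is extremal. §6 treats dimension three and other fields, and §7 treats larger gaps. §8 discusses earlier work, and §9 says what the proofs depend on.

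## 2. Preliminaries

All sets of patterns are finite, and $+$ denotes symmetric difference.

**Definition 2.1.** Let $V\subseteq\mathcal Y^D$ with $|D|=d$.

- $V$ is *closed* if no fibre is a single point, and *even* if every fibre has even size.
- The even subsets of $V$ form an $\mathbb F_2$-vector space $Z(V)$. Its dimension is the *nullity* $\nu(V)$.
- The *weight* of $V$ is $\|V\|=|V|/2^d$.
- $V$ is a *box* if it is a product of two-element sets, called its *pairs*.
- $V$ is *ternary* if it uses at most three labels at each coordinate.

Pseudo-cubes are the nonempty closed sets, and even sets are closed. Even certificates are the indicators of nonempty even subsets [4, Lemma 3.1], so a witness is a pseudo-cube of nullity zero. For $d=0$ the one-point set counts as a box. Boxes are even.

A product of pseudo-cubes is a pseudo-cube, and weights multiply. Nullities multiply too. Indeed, the conditions in the two groups of directions cut out the subspaces $Z(V)\otimes\mathbb F_2^{V'}$ and $\mathbb F_2^{V}\otimes Z(V')$, whose intersection is $Z(V)\otimes Z(V')$.

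Fix $x\in D$. For a label $a$ let

$$V_a=\{u\in\mathcal Y^{D\setminus\{x\}}:(u,a)\in V\}.$$

The nonempty $V_a$ are the *slices* of $V$ at $x$. Their weights are taken on $d-1$ coordinates. We always write

$$U=\bigcup_aV_a,\qquad O=\sum_aV_a .$$

Even subsets of $V$ correspond to families $(E_a)$ with $E_a\in Z(V_a)$ and $\sum_aE_a=\emptyset$. Thus $Z(V)$ is the kernel of the sum map $\bigoplus_aZ(V_a)\to Z(U)$, and

$$\nu(V)\ge\sum_a\nu(V_a)-\nu(U).\tag{2}$$

Also, $V$ itself is even exactly when all its slices are even and $O=\emptyset$.

**Lemma 2.2.** *Let $V$ be a pseudo-cube. Then its slices and $U$ are pseudo-cubes, every point of $U$ lies in at least two slices, and*

$$2\|V\|=\sum_a\|V_a\|\ge2\|U\|+\|O\|.\tag{3}$$

*In particular $\|V_a\|\le\|U\|\le\|V\|$. If $V$ uses just two labels $a,b$ at $x$, then $V=U\times\{a,b\}$. In that case $V$ and $U$ have the same weight and nullity, and one is even if and only if the other is.*

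*Proof.* The lines in directions other than $x$ show that the slices are closed, and a union of closed sets is closed. The lines in direction $x$ show that each point of $U$ lies in at least two slices. Each point of $O$ therefore lies in at least three, which gives (3). If there are only two slices, both equal $U$. ☐

## 3. Light pseudo-cubes

**Lemma 3.1.** *If $P,Q$ are boxes and $X$ is closed with $P+Q\subseteq X\subseteq P\cup Q$, then $X=P+Q$ or $X=P\cup Q$.*

*Proof.* Any two points of $P\cap Q$ are joined within $P\cap Q$ by steps in directions at which $P$ and $Q$ have the same pair. The line of such a step meets $P\cup Q$ in just two points, so $X$ contains both or neither. ☐

**Lemma 3.2.** *Every pseudo-cube has weight at least $1$. A pseudo-cube of weight less than $2$ is a box, or has the form $A+B$ or $A\cup B$ for distinct intersecting boxes $A,B$.*

If $A$ and $B$ intersect and have different pairs at $j$ coordinates, then

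$$\|A+B\|=2-2^{1-j},\qquad\|A\cup B\|=2-2^{-j},$$

and for $j=1$ the set $A+B$ is a box. The lemma therefore has three consequences, which we treat as part of it. The smallest weights are $1,\frac32,\frac74$. Only boxes have weight $1$. A pseudo-cube of weight less than $2$ is even or has nullity at least two.

*Proof.* We use induction on $d$, the case $d=0$ being trivial. By Lemma 2.2 we may assume that $V$ has at least three slices at $x$, so that $\|V\|\ge\frac32$. If $\|V\|<2$, there are exactly three, and two of them have weight less than $\frac32$. These two are boxes, say $V_0=P$ and $V_1=Q$. By Lemma 2.2 the third slice $V_2$ lies between $P+Q$ and $P\cup Q$, so it is one of these two sets. Hence $V$ is $A+B$ or $A\cup B$, where $A=P\times\{0,2\}$ and $B=Q\times\{1,2\}$. These boxes intersect because $\|V\|<2$. ☐

The next lemma gives the first few generalised Hamming weight bounds for a product of parity-check codes (compare [10]). We include a direct proof.

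**Lemma 3.3.** *Let $(\delta_1,\dots,\delta_5)=(1,\frac32,2,\frac94,\frac{11}4)$. If $V$ is any finite set of patterns with $\nu(V)\ge r$, where $1\le r\le5$, then $\|V\|\ge\delta_r$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. List the nullities of the slices as $r_0\ge r_1\ge\cdots$. An even subset is determined by all but one of its slices, so $r_1+r_2+\cdots\ge r$. Put $s=r_1$.

If $s\ge r$, two slices have weight at least $\delta_r$, and we are done. If $s=1$, at least $r+1$ slices have weight at least $1$, and $(r+1)/2\ge\delta_r$.

Otherwise $2\le s<r$. The first two slices contribute at least $2\delta_s$ to $2\|V\|$. The others have nullities at most $s$ with sum at least $r-s$. They contribute at least $1$ if $r-s=1$, at least $\frac32$ if $r-s=2$, and at least $\frac52$ if $(s,r)=(2,5)$. For

$$(s,r)=(2,3),\ (2,4),\ (2,5),\ (3,4),\ (3,5),\ (4,5)$$

the totals are $4,\frac92,\frac{11}2,5,\frac{11}2,\frac{11}2$. Each is at least $2\delta_r$. ☐

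**Lemma 3.4.** *Let $A_1,A_2,A_3$ be boxes, not necessarily distinct. Let $X$ be a closed subset of their union containing every point that lies in exactly one $A_i$. Then the set $M=(A_1\cup A_2\cup A_3)\setminus X$ is either contained in $A_1\cap A_2\cap A_3$ or disjoint from it. Consequently $X$ contains $A_1+A_2$ or $A_1+A_2+A_3$.*

*Proof.* Suppose that $M$ contains a point $t$ of all three boxes and a point $s$ of exactly two, say of $A_1$ and $A_2$. Choose $s\in M\cap(A_1\cap A_2)\setminus A_3$ as close to $t$ as possible in Hamming distance. At any coordinate $y$ where $s$ and $t$ differ, both $A_1$ and $A_2$ have the pair $\{s_y,t_y\}$. At one such coordinate $y_0$, the label $s_{y_0}$ is outside the pair of $A_3$.

Suppose $s$ and $t$ also differ at some $y\ne y_0$. The line through $s$ in direction $y$ misses $A_3$. It meets $A_1\cup A_2$ only in $s$ and the point $s'$ with $s'_y=t_y$. As $X$ is closed, $s'\in M$, contrary to the choice of $s$.

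So $s$ and $t$ differ only at $y_0$. Their line meets the union in $s$, $t$ and one further point, which lies only in $A_3$. This line meets $X$ exactly once, a contradiction.

Finally, if $M$ lies in the triple intersection it misses $A_1+A_2$. Otherwise each point of $M$ lies in exactly two boxes, so $M$ misses $A_1+A_2+A_3$. ☐

**Lemma 3.5.** *A ternary pseudo-cube of weight less than $\frac{17}8$ is even or has nullity at least two.*

*Proof.* Let $V$ be such a pseudo-cube and suppose it is not even. By Lemmas 2.2 and 3.2 we may assume that $\|V\|\ge2$ and that $V$ has three slices at $x$. Their total weight lies in $[4,\frac{17}4)$.

Two boxes inside a ternary set always intersect. So if two slices were boxes, the third would have weight less than $2$, and the total would be less than $4$. Hence at most one slice is a box, and the three weights are $1,\frac32,\frac32$. By (3), $2\|U\|+\|O\|\le4$. Each slice of weight $\frac32$ is even or has nullity at least two.

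If neither is even, then $\sum_a\nu(V_a)\ge5$. Lemma 3.3 gives $\nu(U)\le3$, and (2) gives $\nu(V)\ge2$.

If exactly one is even, then $\sum_a\nu(V_a)\ge4$. The set $O$ is not even, so it is nonempty and $\|U\|<2$. Thus $\nu(U)\le2$, and again $\nu(V)\ge2$.

If both are even, then $O$ is even, and it is nonempty because $V$ is not even. So $\|O\|\ge1$ and $\|U\|\le\frac32$. Both slices of weight $\frac32$ therefore equal $U$. Now $U$ and the box slice are distinct nonempty even subsets of $U$, and $V$ contains the product of $U$ with a pair. Hence $\nu(V)\ge2$. ☐

## 4. A 43-point witness on three labels

For $I\subseteq\{+,-\}^d$ define

$$T_d(I)=\{v\in\{0,+,-\}^d:v\text{ has exactly one zero}\}\ \cup\ \big(\{+,-\}^d\setminus I\big).$$

Then

$$|T_d(I)|=d\,2^{d-1}+2^d-|I|.\tag{4}$$

We view $\{+,-\}^d$ as the hypercube graph. Its two *parity classes* are determined by the parity of the number of minus signs.

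**Lemma 4.1.** *$T_d(I)$ is a pseudo-cube if and only if $I$ is an independent set. If $I$ is a whole parity class, all fibres of $T_d(I)$ have two points. If $I$ is contained in a parity class, $T_d(I)$ is not a witness.*

*Proof.* Classify a line by the number of zeros among its fixed coordinates. With two or more it misses $T_d(I)$. With one it meets $T_d(I)$ in two points. With none it contains one point having a zero, together with those ends of a hypercube edge that are outside $I$. This gives the first two assertions. The third follows from the second, since enlarging $I$ shrinks $T_d(I)$. ☐

The set $W$ of (1) is $T_4(I_0)$, where $I_0$ consists of the five sign vectors with one or four minus signs. This is an independent set meeting both parity classes.

| minus signs among the three fixed coordinates | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| minus signs in the zero-free points of the fibre | 0 | 2 | 2 and 3 | 3 |
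| size of the fibre | 2 | 2 | 3 | 2 |

TABLE 1. The fibres of $W$ on lines whose fixed coordinates are all nonzero.

**Theorem 4.2.** *$W$ is a witness, and so is its product with any box.*

*Proof.* By Lemma 4.1, $W$ is a pseudo-cube. Join two points of $W$ when they form a fibre of size two. We show that this graph is connected.

For each $i$, the eight points with a zero at coordinate $i$ form a connected block. By the first column of Table 1, the point $(+,+,+,+)$ is joined to all four blocks. A zero-free point with two minus signs is joined to a block by changing one of its minus signs to zero, by the second column. A zero-free point with three minus signs is joined to a block by changing its plus sign to zero, by the last column.

An even subset contains both points of a two-point fibre or neither, so it is $\emptyset$ or $W$. The third column shows that $W$ is not even. Hence $\nu(W)=0$. The assertion about products holds because nullities multiply. ☐

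## 5. No witness is lighter

**Lemma 5.1.** *Let $V$ be a witness with exactly three slices $V_0,V_1,V_2$ at $x$.*

(a) *At most one of these slices is even.*

(b) *Suppose that $V$ uses exactly three labels at another coordinate $y$, and that none of its slices at $y$ is a witness. Then at most one of $V_0,V_1,V_2$ uses only two labels at $y$.*

*Proof.* By Lemma 2.2 we have $V_0+V_1\subseteq V_2\subseteq V_0\cup V_1$. If $V_0$ and $V_1$ were even, the family $(V_0,V_1,V_0+V_1)$ would give a nonempty even subset of $V$. This proves (a).

For (b), suppose that $V_0=G_0\times\pi_0$ and $V_1=G_1\times\pi_1$, where $\pi_0,\pi_1$ are pairs of labels at $y$. Together these pairs contain all three labels, so $\pi_0\cap\pi_1=\{b\}$ for some $b$. The slice of $V$ at $y=b$ has a nonempty even subset. Its slices at $x$ have the form $(E_0,E_1,E_0+E_1)$, with $E_i\in Z(G_i)$ not both empty.

Put $E_i'=E_i\times\pi_i\in Z(V_i)$. The points of $E_0'+E_1'$ with label $b$ at $y$ lie in $V_2$ by the choice of the $E_i$. Its other points lie in $V_0+V_1\subseteq V_2$. So $(E_0',E_1',E_0'+E_1')$ gives a nonempty even subset of $V$, a contradiction. ☐

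A pseudo-cube on two coordinates is the edge set of a bipartite graph of minimum degree at least two, and $Z(V)$ is the cycle space of this graph. Its nullity is therefore at least one, with equality only when it is a single cycle. A pseudo-cube on fewer coordinates contains a box. Thus a witness has at least three coordinates, which is [4, Theorem 4.1].

**Proposition 5.2.** *A ternary witness has at least four coordinates.*

*Proof.* Suppose $V$ is a ternary witness on three coordinates. By Lemma 2.2 and the preceding paragraph it has three slices at $x$. By Lemma 5.1(a), two of them are not cycles, so $\sum_a\nu(V_a)\ge5$. But $U$ is a subgraph of $K_{3,3}$, so $\nu(U)\le4$. This contradicts (2). ☐

**Theorem 5.3.** *Every witness of weight at most $\frac{43}{16}$ is equivalent to the product of $W$ with a box.*

*Proof.* Let $V$ be such a witness. We use induction on $d$. By Lemma 2.2 we may assume that $V$ uses at least three labels at every coordinate, and we show that $V$ is then equivalent to $W$.

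No slice of $V$ is a witness. For if $V_a$ were one, induction would give $\|V_a\|\ge\frac{43}{16}\ge\|U\|$, so $V_a=U$. Every slice at that coordinate would then be a witness, and $2\|V\|\ge3\cdot\frac{43}{16}$, which is false.

Since $\|U\|\le\frac{43}{16}<\frac{11}4$, Lemma 3.3 gives $\nu(U)\le4$. By (2) and (3), at every coordinate

$$\nu(V_a)\ge1,\qquad\sum_a\nu(V_a)\le\nu(U)\le4,\qquad\sum_a\|V_a\|\le\tfrac{43}8 .\tag{5}$$

*Step 1: $V$ is ternary.* Otherwise, by (5), some coordinate has exactly four slices, each of nullity one, and $\nu(U)=4$. Hence $\|U\|\ge\frac94$.

If three of the slices are boxes, Lemma 3.4 shows that the fourth contains the sum of two or three of them. This gives a nonempty even subset of $V$. So at most two slices are boxes, and any three slices have total weight at least $\frac72$. Each slice then has weight at most $\frac{43}8-\frac72<2$. Having nullity one, it is even, by Lemma 3.2.

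As $V$ is not even, $O$ is a nonempty even set, and $\|O\|\ge1$. Now (3) gives $\sum_a\|V_a\|\ge\frac92+1>\frac{43}8$, contrary to (5).

So $V$ has exactly three labels at every coordinate, and $d\ge4$ by Proposition 5.2.

*Step 2: at every coordinate, some slice is a box.* Suppose this fails at $x$. At least two slices are not even, by Lemma 5.1(a), and at most one has nullity greater than one, by (5). So some slice $X$ is not even and has nullity one. Lemma 3.5 gives $\|X\|\ge\frac{17}8$.

The other two slices have total weight at most $\frac{13}4$, so their weights are $\frac32,\frac32$ or $\frac32,\frac74$. They are not both even, and they do not both have nullity at least two. By Lemma 3.2 they are

$$E=A+A',\qquad F=C\cup C',$$

where $A,A'$ are distinct intersecting boxes, and so are $C,C'$. Put $M=(E\cup F)\setminus X$. By Lemma 2.2, $X=(E\cup F)\setminus M$ and $M\subseteq E\cap F$.

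Divide $F$ into its *core* $C\cap C'$ and its two *wings* $C\setminus C'$ and $C'\setminus C$. Removing any one of these parts from $F$ leaves an even set $G$, namely $C+C'$, $C'$ or $C$. If $M$ missed that part, we would have $M\subseteq E\cap G$ and so $E+G\subseteq X$. The family $(E,G,E+G)$ would then give a nonempty even subset of $V$. Hence

$$M\text{ meets the core and both wings of }F.\tag{6}$$

*Case $\|F\|=\frac32$.* Here $C$ and $C'$ differ at a single coordinate $y$. So $F=B\times\{0,1,2\}$ for a box $B$, and the three parts of $F$ are its three layers. By (6), $E$ uses three labels at $y$. We may therefore name the labels so that the slices of $E$ at $y=0,1,2$ are $P,P',P+P'$, with $P,P'$ boxes.

Let $M_0,M_1,M_2$ be the slices of $M$ at $y$. All three are nonempty. The set $(P\cup B)\setminus M_0$ is the part of $X$ at $y=0$, so it is closed. Lemma 3.1 gives $M_0=P\cap B$, and likewise $M_1=P'\cap B$. A point of $M_2$ lies in $(P+P')\cap B$, and hence in exactly one of $M_0,M_1$. The line in direction $y$ over this point meets $X$ exactly once, a contradiction.

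*Case $\|F\|=\frac74$.* Here $\|E\|=\frac32$. The boxes $C,C'$ differ on a set $J$ of two coordinates, and $A,A'$ differ on a set $L$ of two coordinates. Outside $J\cup L$ both $E$ and $F$ use only two labels, so $J\cup L=D\setminus\{x\}$ by Lemma 5.1(b). As $d\ge4$, we may write $L=\{y,z\}$ with $z\notin J$.

Name the labels at $z$ so that $F=F'\times\{1,2\}$. The set $F'$ is a union of two boxes, with its own core and wings. The set $E$ is the product of a hexagon on $\{y,z\}$ with a box $B$. So, for suitable names $c,c_1,c_2$ of the labels at $y$, its slices at $z=1,2,0$ are

$$P_1=B\times\{c,c_1\},\qquad P_2=B\times\{c,c_2\},\qquad B\times\{c_1,c_2\}.$$

For $b=1,2$ let $M_b\subseteq P_b\cap F'$ be the part of $M$ at $z=b$. Apply Lemma 3.4 to $P_b$, the two boxes of $F'$, and the closed set $(P_b\cup F')\setminus M_b$. It shows that $M_b$ lies inside the core of $F'$ or misses it. By (6), after exchanging $1$ and $2$ if necessary, $M_1$ is a nonempty subset of the core, while $M_2$ misses the core and meets both wings. In particular $M_1\cap M_2=\emptyset$.

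Suppose a point of $M_1\cup M_2$ has label $c$ at $y$. The line in direction $z$ over it meets $E\cup F$ in exactly two points, at $z=1,2$. Exactly one of them is in $M$, which is impossible since $X$ is closed. So every point of $M_b$ has label $c_b$ at $y$.

If $y\in J$, the pairs of $C$ and $C'$ at $y$ share exactly one label. That label is $c_1$, because $M_1$ lies in the core. It is also $c_2$, because $M_2$ meets both wings. This is a contradiction.

If $y\notin J$, then $F$ uses only $c_1$ and $c_2$ at $y$. Hence $E\cap F\subseteq B\times\{(c_1,1),(c_2,2)\}$, a set of weight $\frac12$. Then $\|X\|\ge\|E+F\|\ge\frac{13}4-1=\frac94$. The three slices have total weight at least $\frac{11}2$, contrary to (5).

*Step 3: identifying $V$.* At each coordinate name the labels $0,+,-$ so that the slice at $0$ is a box. Suppose some point of $V$ has zeros at two coordinates $x$ and $y$. The box at $y=0$ uses two labels at $x$, say $0$ and $+$. Then the slice at $x=-$ avoids the label $0$ at $y$, and so uses only two labels there. The box at $x=0$ also uses only two labels at $y$. This contradicts Lemma 5.1(b).

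Thus no point has two zeros, and every slice at $0$ is $\{+,-\}^{d-1}$. In other words $V=T_d(I)$ for some $I$. By Lemma 4.1, $I$ is independent and meets both parity classes. Since $|I|\le2^{d-1}$, equation (4) gives $\|V\|\ge(d+1)/2$. Hence $d=4$, and $|V|=48-|I|$ gives $|I|\ge5$.

In the four-dimensional hypercube, the vertices of opposite parity to $u$ that are not adjacent to $u$ are the four neighbours of $-u$. Two distinct vertices have at most two common neighbours. So if $I$ had at least two vertices in each parity class, it would have exactly four vertices. Therefore $I$ consists of one vertex $u$ and all four neighbours of $-u$. Changing signs so that $u=(-,-,-,-)$ gives $I=I_0$ and $V=W$. ☐

Theorems 4.2 and 5.3 together prove Theorem 1.1.

**Corollary 5.4.** *A grid with sides $k_1\ge\dots\ge k_d\ge2$ contains a witness if and only if $k_4\ge3$, or $k_1\ge4$ and $k_3\ge3$. (A condition on $k_i$ includes $d\ge i$.) Every class $\mathcal H$ on three labels satisfies $\mathrm{ParDim}(\mathcal H)\ge\min(\mathrm{DSdim}(\mathcal H),3)$. The class $W$ has DS dimension $4$ and parity dimension $3$.*

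*Proof.* The grids listed contain the product of a box with $W$ or with the witness $S$ of [4, Theorem 5.1]. In any other grid, removing the sides of length two by Lemma 2.2 would leave a ternary witness on at most three coordinates, contrary to Proposition 5.2. By the same proposition, every ternary pseudo-cube on at most three coordinates carries an even certificate. Traces of pseudo-cubes are pseudo-cubes, so the inequality follows. The last assertion follows from the inequality and Theorem 4.2. ☐

## 6. Dimension three, and other fields

On three coordinates Theorem 5.3 gives a lower bound of 22. Similar counting gives the exact value, which [4] obtained by enumeration.

**Theorem 6.1.** *The smallest witness on three coordinates has $24$ points.*

*Proof.* The set $S$ of [4] has 24 points. Suppose $V$ is a witness with $|V|\le23$. By Proposition 5.2, some coordinate has at least four slices. We view the slices and $U$ as bipartite graphs. By (2) and (3),

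$$\nu(U)\ge\sum_a\nu(V_a)\ge4,\qquad 2|U|+|O|\le|V|\le23 .$$

If $U$ has $n$ vertices and $c$ components, then $\nu(U)=|U|-n+c$. Each component has at least four vertices.

Suppose first that every slice is even. Then $O$ is even and nonempty, so $|O|\ge4$ and $|U|\le9$. By Lemma 3.3, $|U|=9$ and $\nu(U)=4$. So there are four slices, each a cycle. From $n=5+c\ge4c$ we get $c=1$ and $n=6$, and hence $U=K_{3,3}$.

Since $22\le|V|\le23$, the slices are three hexagons and a quadrilateral $Q$. Equality holds in (3), so the edges of $O$ lie in three slices each and all other edges lie in two. Summing the degrees of a vertex $p$ over the slices gives $6+\deg_Q(p)=6+\deg_O(p)$. Thus $O=Q$, and the three hexagons sum to $\emptyset$. They give a nonempty even subset of $V$, a contradiction.

Suppose instead that a slice $G$ is not even. Then $\nu(G)\ge2$ and $\nu(U)\ge5$. Lemma 3.3 forces $|U|=11$, and so $|O|\le1$. Deleting one edge lowers nullity by at most one, and ten edges have nullity at most four. Hence $\nu(U)=5$, and the other slices are three cycles. So $O$ is not even, and it consists of a single edge $e$. The set $G+\{e\}$ is the sum of the three cycles.

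If $e\in G$, this sum lies in $G$ and gives a nonempty even subset of $V$. So $e\notin G$. Both ends of $e$ have odd degree in $G$, hence degree at least three in $G$ and at least four in $U$. The component of $e$ therefore has at least eight vertices. Then

$$\nu(U)\le11-\big(8+4(c-1)\big)+c\le4,$$

a contradiction. ☐

For a field $\Bbbk$, define a *$\Bbbk$-certificate* for $V$ to be a nonzero function $V\to\Bbbk$ that sums to zero on every fibre. Its existence depends only on the characteristic of $\Bbbk$. Characteristic two is the one in which certificates are guaranteed up to the largest size.

**Proposition 6.2.** *If $\operatorname{char}\Bbbk\ne2$ and $d\ge3$, the smallest pseudo-cube on $d$ coordinates with no $\Bbbk$-certificate has $2^{d+1}$ points.*

*Proof.* For a box $A$ and a point $p\in A$, let $\sigma_{A,p}(v)$ be $(-1)^{\mathrm{dist}(v,p)}$ on $A$ and zero elsewhere, where dist is Hamming distance. This function sums to zero on every line. If $A\ne B$ and $p\in A\cap B$, then $\sigma_{A,p}-\sigma_{B,p}$ has support $A+B$. By Lemma 3.2, every pseudo-cube of weight less than $2$ therefore has a $\Bbbk$-certificate.

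Now take $T_3(I)$, where $I$ consists of the sign vectors with an odd number of minus signs. It has 16 points, and all its fibres have size two. The graph formed by the fibres is connected, since each zero-free point is joined to all three blocks of points with a zero. It contains the 7-cycle

$$(+++),\ (0++),\ (0-+),\ (0--),\ (+--),\ (+0-),\ (+0+).$$

A function with zero fibre sums changes sign along each edge. So it vanishes on this cycle, and then everywhere. The same holds for the product with a box, by fixing the added coordinates. ☐

*Remark* 6.3. The set $W$ does have an $\mathbb F_3$-certificate. Read $0,+,-$ as the elements of $\mathbb F_3$. Then $W$ is the support of $e_3+e_4$, the sum of the elementary symmetric polynomials of degrees three and four. This polynomial is affine in each variable, so it sums to zero on every line of $\mathbb F_3^4$.

## 7. Larger gaps

Lemma 3.2 describes all pseudo-cubes of weight less than $2$. There is a finite description below any bound on the weight.

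**Theorem 7.1.** *For every $\kappa\ge1$ there is an $N$ with the following property. Every pseudo-cube of weight at most $\kappa$ is equivalent to some $V\subseteq\{1,\dots,N\}^D$ for which $D$ has a partition $D_1,\dots,D_k$, with $k\le N$, such that membership of a pattern $v$ in $V$ depends only on the sets of labels $v(D_1),\dots,v(D_k)$.*

*Proof.* We first show that a pseudo-cube $V$ of weight at most $\kappa$ is contained in a union of $r(\kappa)$ boxes. Here $r(\kappa)=1$ for $\kappa<\frac32$, and $r(\kappa)=\lfloor2\kappa\rfloor\,r(\kappa-\frac12)$ otherwise.

For $\kappa<\frac32$ this is Lemma 3.2. In general, if $V$ is not a box, then by Lemma 2.2 some coordinate has at least three slices. It has at most $2\kappa$, by (3). Let $V_0$ be the heaviest. Every other slice satisfies $2\|V_a\|+1\le2\kappa$, so by induction it is covered by $r(\kappa-\frac12)$ boxes. Each point of $V_0$ lies in another slice, so

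$$V\subseteq\bigcup_{a\ne0}V_a\times\{0,a\}.$$

This proves the covering claim.

Fix a cover by $r=r(\kappa)$ boxes, and rename the labels they use at each coordinate as elements of $\{1,\dots,2r\}$. Put two coordinates in the same class when each box has the same pair at both. Split every class of size two into singletons. There are now at most $2\binom{2r}2^r$ classes, each of size one or at least three.

Let $v\in V$ be non-constant on a class $\Gamma$. As $v$ lies in one of the boxes, $v(\Gamma)$ is a pair $\{a,b\}$. Switch one coordinate $y\in\Gamma$ between $a$ and $b$, and suppose that the resulting pattern $v'$ is still non-constant on $\Gamma$. Then both $a$ and $b$ occur in $v$ on $\Gamma\setminus\{y\}$. Any box of the cover that meets the line through $v$ and $v'$ therefore has the pair $\{a,b\}$ throughout $\Gamma$. So the line meets the cover only in $v$ and $v'$, and $v'\in V$ because $V$ is closed.

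For $|\Gamma|\ge3$, the non-constant words in $\{a,b\}^\Gamma$ are connected under single switches. Hence we may replace $v|_\Gamma$ by any word with the same set of labels and remain in $V$. Doing this one class at a time proves the theorem. ☐

**Corollary 7.2.** *The weights of pseudo-cubes form a well-ordered set.*

*Proof.* Suppose $V^1,V^2,\dots$ have strictly decreasing weights. Apply Theorem 7.1 with $\kappa=\|V^1\|$. There are finitely many possibilities for $k$ and for the family

$$\{(v(D_1),\dots,v(D_k)):v\in V\}.$$

After passing to a subsequence we may assume that these are the same for all the $V^i$. By Dickson's lemma, every infinite sequence in $\mathbb N^k$ has a term that is coordinatewise at most a later term. So there are $i<j$ such that each class of $V^i$ is at most as large as the corresponding class of $V^j$.

Identify each class of $V^i$ with a subset of the corresponding class of $V^j$. Every point of $V^i$ extends to a point of $V^j$, by repeating a label in each class. Thus $V^i$ is contained in a trace of $V^j$. By Lemma 2.2, taking traces of a pseudo-cube does not increase weight. Hence $\|V^i\|\le\|V^j\|$, a contradiction. ☐

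Regard a pseudo-cube $V$ as a function class on $D$. Then $\mathrm{ParDim}(V)$ is the largest size of a set $D'\subseteq D$ with $\nu(V|_{D'})>0$. The *gap* of $V$ is $d-\mathrm{ParDim}(V)$. Witnesses are the pseudo-cubes of positive gap.

**Theorem 7.3.** *For each $g\ge1$ there is a constant $c_g$ such that, for all large $d$, the smallest pseudo-cube on $d$ coordinates with gap at least $g$ has exactly $c_g2^d$ points. Moreover*

$$\tfrac{43}{16}\left(\tfrac32\right)^{g-1}\le c_g\le\left(\tfrac{43}{16}\right)^g .$$

*Proof.* Nullities multiply under products, so gaps add. The product of $g$ copies of $W$ therefore has gap $g$ and weight $(\frac{43}{16})^g$. By Corollary 7.2 there is a least weight $c_g$ among the pseudo-cubes of gap at least $g$, taken over all dimensions. Multiplying a minimiser by boxes attains this weight in every larger dimension.

By Theorem 1.1, $c_1=\frac{43}{16}$. Let $g\ge2$ and let $V$ attain $c_g$. It is not a box, so some coordinate has at least three slices. The lightest of them has weight at most $\frac23c_g$. This slice is contained in a trace of $V$, so its parity dimension is at most that of $V$, and its gap is at least $g-1$. Thus $c_{g-1}\le\frac23c_g$. ☐

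We have not determined $c_g$ for any $g\ge2$.

## 8. Relation to earlier work

The DS dimension comes from Daniely and Shalev-Shwartz [2], and its role in multiclass learning was established by Brukhim, Carmon, Dinur, Moran and Yehudayoff [1]. Parity dimension, and the first separation of the two, are due to Li [6]. The closest work is [4]. From it we take the description of certificates as even subsets, the 24-point witness, and the method of excluding certificates through the graph of two-point fibres, used in Theorem 4.2. Proposition 5.2 and Theorem 6.1 prove two facts that [4] reports as outcomes of computer searches. The examples in [4] and [6] have three coordinates and use four labels.

Sets in which every fibre has exactly two points are known as *unitrades* in the theory of Latin hypercubes. Potapov [7] classified those with fewer than $2^{d+1}$ points. Lemma 3.2 adapts his induction on slices to pseudo-cubes. Krotov and Potapov [5] determined the possible sizes of ternary bipartite unitrades up to $2.5\cdot2^d$, and they use the polynomial description over $\mathbb F_3$ that appears in Remark 6.3. A unitrade is even, so it is never a witness, and $43/16$ lies beyond the range of these classifications.

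In topological terms, a witness is the set of facets of a balanced pure simplicial complex with no free ridge and no top homology over $\mathbb F_2$. Venturello [9] found a balanced dunce hat with 11 vertices and 24 triangles, and proved that no balanced dunce hat has fewer vertices. His complex also attains the bound of Theorem 6.1. The 16-point set in Proposition 6.2 is the nine-vertex balanced projective plane described in the same paper.

In coding terms, pseudo-cubes are the nonempty stopping sets [3] of a product of single parity-check codes, with one check for each line, and even sets are the supports of codewords. Theorem 1.1 thus gives the least number of erasures in a $d$-fold product, $d\ge4$, at which iterative decoding can fail although the codeword is uniquely determined. Rosnes [8] studies stopping sets of two-fold product codes that are not supports of codewords. A witness meets the stronger condition of containing no nonzero codeword.

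We know of no earlier source for Theorem 1.1, for a separation on three labels, or for the results of §7.

## 9. Verification

No proof above uses a computer search, and none has been checked in a proof assistant. Apart from Dickson's lemma and elementary facts about cycle spaces of graphs, the only result used without proof is the existence of a 24-point witness in the $3\times3\times4$ grid [4, Theorem 5.1]. It enters only the existence statements of Corollary 5.4 and Theorem 6.1. Theorems 1.1 and 1.3 do not depend on it.
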